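# Rate-Optimal, Calibration-Free Model Reduction for Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The per-step cost of a Mamba selective state space model (SSM) is set by its state order and the rank of its step-size map. A recent theorem bounds the output error of reducing both by the sum of the discarded state scores plus a low-rank residual. We show that both terms can be multiplied by factors that decay with the size of the reduced model, and we determine the best factors up to absolute constants. At horizon $L$, spending $r$ states on the discarded part shrinks the state term by a factor $O(\sqrt{\log L/r})$ for all inputs. When each channel's step sizes stay within a bounded ratio, the factor is $O(\log L/r)$, and $r$ units of rank shrink the rank term by $O(\sqrt{\log L/r})$. The factors do not depend on the width or the original state order. The reduced model is an ordinary Mamba-1 layer, computed from the parameters alone in expected polynomial time. Matching lower bounds hold against every selective SSM of comparable size, including calibrated and retrained ones.

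## 1 Introduction

Mamba (Gu & Dao, 2024) processes sequences with a diagonal recurrence whose step sizes and couplings depend on the input. For $D$ channels, a step costs $O(D(N+R))$, where $N$ is the state order and $R$ is the step-size scheduling dimension. Reducing these dimensions therefore saves both time and memory.

Anonymous (2026) gave a parameter-only error bound for reducing $N$ and $R$ together, by state selection and truncated SVD. Their Theorem 1 charges each discarded state its full score. If the scores are equal, a guarantee of $\varepsilon$ times the total score thus requires $(1-\varepsilon)N$ states. The theorem does not say whether another model of the same size could do better.

We find the optimal worst-case rates for this problem. They depend on the horizon $L$ and on the ratio $\kappa$ between the largest and smallest step size within a channel, which measures how selective the layer is.

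The paper makes three contributions:

- We prove a joint error bound in which each residual carries a decaying factor (Theorem 1). Optimized at equal dimensions, it is never larger than the earlier bound (Corollary 1). The guarantee above now needs $O(\min\{\varepsilon^{-2},\sqrt\kappa\,\varepsilon^{-1}\}\log L)$ states, whatever $N$ and $D$ are.
- We give a calibration-free reduction that attains the bound, and a version that holds at all sequence lengths simultaneously (Proposition 1).
- We prove that both factors have the optimal order jointly in the budget, the horizon, and the step-size ratio (Theorem 2).

## 2 Related Work

### 2.1 MOR for Deep SSMs

Model order reduction (MOR) for time-invariant deep SSMs rests on system norms and modal energies (Gwak et al., 2024; Sakamoto & Sato, 2025). For selective SSMs, most methods use data. GHOST selects states by empirical scores (Menezes & Kyrillidis, 2026), and Bhattacharya (2026) computes the exact pruning error along a given input. Shang et al. (2026) rotate the Mamba-2 state using empirical Gramians, while SURCO (2027) rescales the surviving states using calibration responses. Like the last two, our reduction goes beyond coordinate selection, but it uses no data and has a worst-case guarantee.

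The closest result is Theorem 1 of Anonymous (2026), whose setting we adopt and whose scores we refine. Humphries & Midgley (2026) obtain a length-independent perturbation bound for one scalar cell by measuring step-size changes on a logarithmic scale. We use their idea to avoid the $L^2$ coefficient of the earlier rank term, and do not claim that improvement as new. Both works bound the effect of a given modification. To our knowledge, the decaying factors and their lower bounds have not appeared before.

### 2.2 Sparse and Low-Rank Approximation

Our first step is Maurey's sampling argument (Pisier, 1981; Barron, 1993), which gives the rate $r^{-1/2}$. To reach $r^{-1}$, we keep a running residual and release its singular components when they cross a threshold. A similar device is used for distributed matrix tracking by Ghashami et al. (2014). Here the stream consists of sampling errors ordered by decay rate, and the threshold depends on that rate. The lower bounds use the null-space method from the theory of widths (Pinkus, 1985).

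## 3 Preliminaries

Let $\phi$ denote softplus. For inputs $x_t\in\mathbb R^D$, put $\Delta_t=\phi(M_\Delta x_t+b_\Delta)$, where $\operatorname{rank}M_\Delta\le R$. Channel $d$ of a Mamba-1 selective SSM is

$$h_{t,d}=e^{\Delta_{t,d}A_d}h_{t-1,d}+\Delta_{t,d}(W_Bx_t)x_{t,d},\qquad y_{t,d}=(W_Cx_t)^\top h_{t,d}+D^{\rm skip}_dx_{t,d},\tag{1}$$

with $h_{0,d}=0$, $A_d=-\operatorname{diag}(\lambda_{d,1},\dots,\lambda_{d,N})$ and $\lambda_{d,n}>0$. We write $m_d$ for row $d$ of $M_\Delta$, $\|\cdot\|$ for the spectral norm, and $X_t:=\max_{k\le t}\|x_k\|_2$.

State $n$ is described by its rates $(\lambda_{d,n})_d$ and its rank-one *coupling* $G_n:=(W_C)_{n,:}^\top(W_B)_{n,:}$. Put $q_n:=\|G_n\|=\|G_n\|_F$. Define the kernel $\mathcal K_d(s):=\sum_nG_ne^{-\lambda_{d,n}s}$ and the elapsed times $s_{j,d}:=\sum_{0\le i<j}\Delta_{t-i,d}$. Unrolling equation 1 gives

$$y_{t,d}=D_d^{\rm skip}x_{t,d}+\sum_{j=0}^{t-1}\Delta_{t-j,d}\,\big(x_t^\top\mathcal K_d(s_{j,d})\,x_{t-j}\big)\,x_{t-j,d}.\tag{2}$$

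Theorem 1 of Anonymous (2026) concerns the model that keeps a set $\mathcal S$ of states and replaces $M_\Delta$ by a low-rank $M^0$ with $\|M^0\|_F\le\|M_\Delta\|_F$. It states that, for $t\le L$ and $\tau>0$,

$$\|y_t-\widehat y_t\|_2\le K_t(x)\big[\Phi_N\,\epsilon_N(\mathcal S)+\Phi_R\,\epsilon_R(M^0)\big].\tag{3}$$

Here $K_t(x)=X_t^3(1+X_t)^2$ and $\epsilon_R(M^0)=\|M_\Delta-M^0\|_F$. With $\beta_n=(\sum_d\lambda_{d,n}^{-2})^{1/2}$ and $\bar b=\|\phi(b_\Delta)\|_2+\|M_\Delta\|_F$, the other quantities are

$$\epsilon_N(\mathcal S)=\sum_{n\notin\mathcal S}\Big(1+\frac{\beta_n}\tau\Big)q_n,\qquad\Phi_N=\tau+\bar b,\qquad\Phi_R=L\sum_nq_n+\binom L2\bar b\max_d\sum_n\lambda_{d,n}q_n.$$

## 4 Rate-Optimal Model Reduction for Mamba Selective SSMs

We first define the reduced models and their residuals. We then state the error bound and describe the reduction that attains it.

### 4.1 Reduced-Order Models and Residuals

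A reduced model is a system of the form of equation 1 with fewer states and a step-size map of lower rank. It therefore runs with the usual selective scan. Its states need not be a subset of the original ones.

Fix reference step sizes $\delta_1,\dots,\delta_D>0$, and define the gains

$$g_{d,n}:=\min\Big\{L\delta_d,\ \delta_d+\frac1{\lambda_{d,n}}\Big\},\qquad\gamma_{d,n}:=\min\Big\{2g_{d,n},\ L+\binom L2\delta_d\lambda_{d,n}\Big\}.$$

These give the state scores $\bar\eta_n:=q_n(\sum_dg_{d,n}^2)^{1/2}$ and the channel weights $\gamma_d:=\sum_nq_n\gamma_{d,n}$. For a state set $\mathcal S$ and a matrix $M^0$ with rows $m_d^0$, the residuals are

$$\bar\epsilon_N(\mathcal S):=\sum_{n\notin\mathcal S}\bar\eta_n,\qquad\bar\epsilon_R(M^0):=\Big(\sum_d\gamma_d^2\|m_d-m^0_d\|_2^2\Big)^{1/2}.\tag{4}$$

Let $\kappa\in[1,\infty]$ and $\zeta\ge1$. An input $x_1,\dots,x_t$ with $t\le L$ is *$(\kappa,\zeta)$-admissible* if, in each channel $d$, the step sizes produced by $M_\Delta$ and by $M^0$ lie in $[\delta_d/\kappa,\zeta\delta_d]$. For $\kappa=\infty$, every such input is admissible with some $\zeta$.

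### 4.2 Joint Error Bound

Write $\ell(u):=1+\log(1+u)$ and $\kappa_L:=\min\{\kappa,L\}$. The two reduction factors are

$$\rho_N(r):=\min\Big\{1,\ 50\sqrt{\frac{\ell(L/r)}r},\ 50\,\frac{\sqrt{\kappa_L}\,\ell(L/\kappa)}r\Big\},\qquad\rho_R(r):=\min\Big\{1,\sqrt{\frac{2\kappa_L\,\ell(L/\kappa)}{r+1}}\Big\},\tag{5}$$

with $\rho_N(0):=1$.

**Theorem 1** (Joint reduction error with decaying factors). *Fix a selective SSM, a finite horizon $L$, a ratio $\kappa\in[1,\infty]$, reference steps $\delta_d$, a state set $\mathcal S$, a matrix $M^0$, and integers $r,r'\ge0$. There is a reduced model with state order at most $|\mathcal S|+r$ and step-size rank at most $\operatorname{rank}M^0+r'$ such that, for every $\zeta\ge1$ and every $(\kappa,\zeta)$-admissible input,*

$$\boxed{\ \|y_t-\widehat y_t\|_2\le\zeta X_t^3\Big[\rho_N(r)\,\bar\epsilon_N(\mathcal S)+X_t\,\rho_R(r')\,\bar\epsilon_R(M^0)\Big].\ }\tag{6}$$

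*The model is computed without input data, by an expected polynomial number of SVDs and elementary operations.*

**Corollary 1** (Comparison with equation 3). *Take $\kappa=\infty$ and $\delta_d=\phi(b_{\Delta,d})+\|m_d\|_2$, and let $M^0$ be a truncated SVD of $M_\Delta$. Then, for every input, every $t\le L$ and every $\tau>0$,*

$$\|y_t-\widehat y_t\|_2\le K_t(x)\big[\rho_N(r)\,\Phi_N\epsilon_N(\mathcal S)+\rho_R(r')\,\Phi_R\epsilon_R(M^0)\big].$$

*The bound also holds with $\Phi_R\epsilon_R(M^0)$ replaced by $2\Phi_N\epsilon_N(\emptyset)\|M_\Delta-M^0\|$, which does not involve $L$.*

The proofs are in Appendices A.1–A.4.

The truncated SVD minimizes the right side of equation 3, so the case $r=r'=0$ already recovers the best value of that bound. Other divisions of the same budget can be much better. For example, let $\bar\eta_n=n^{-a}$ with $a>1$, and let the target order be $r_N\le N/2$. Selection leaves a residual of order $r_N^{1-a}$. Dividing the budget equally between $\mathcal S$ and $r$ gives $O(r_N^{1/2-a}\sqrt{\ell(L)})$ for all inputs, and $O(r_N^{-a}\ell(L))$ for bounded $\kappa$.

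Table 1: Order of the factors for budget $r$. Every entry is capped at 1.

| Setting | State factor | Rank factor |
|---|---|---|
| Anonymous (2026) | $1$ | $1$ |
| Arbitrary steps, $r\le L$ | $\sqrt{\ell(L/r)/r}$ | $1$ |
| Arbitrary steps, $r\ge L$ | $\sqrt L/r$ | $\sqrt{L/r}$ |
| Bounded $\kappa$ | $\ell(L)/r$ | $\sqrt{\ell(L)/r}$ |

A finite $\kappa$ can be certified from the parameters. Suppose that $\|x_k\|_2\le X$ and that $M^0$ is a truncated SVD, and take $\delta_d=\phi(b_{\Delta,d}+X\|m_d\|_2)$. Since $\log\phi$ is 1-Lipschitz, the input is admissible with $\zeta=1$ and $\kappa=\exp(2X\max_d\|m_d\|_2)$.

State selection alone cannot give a decaying factor. Take $D=1$, $M_\Delta=0$, $\delta_1=\phi(b_\Delta)$, and identical states with $\lambda\delta_1L\le1$. On the input $x_k\equiv1$, keeping any set $\mathcal S$ gives error at least $\bar\epsilon_N(\mathcal S)/e$ at time $L$.

### 4.3 One-Shot Reduction by Sampling and Correction

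**Step-size map.** Starting from $M^0$, restore the original row $m_d$ in the $r'$ channels with the largest $\gamma_d\|m_d-m_d^0\|_2$ (in all channels if $r'\ge D$). Call the result $\widehat M_\Delta$. Its rank is at most $\operatorname{rank}M^0+r'$. Biases and skip coefficients are unchanged.

**States.** Keep the states in $\mathcal S$, and put $T:=\bar\epsilon_N(\mathcal S)$. If $T=0$ or $\rho_N(r)=1$, stop. Otherwise let $\theta:=8T/r$ and $\mathcal D:=\{n\notin\mathcal S:q_n>0\}$, and set $\lambda_d^*:=\max\{1/\delta_d,\max_n\lambda_{d,n}\}$. To *split a matrix at level $z$* is to write it as $V+U$, where $V$ collects the SVD components with singular value above $z$.

1. **Sample.** For $n\in\mathcal D$ let $p_n:=\min\{1,\bar\eta_n/\theta\}$. Independently set $w_n=1/p_n$ with probability $p_n$, and $w_n=0$ otherwise. If $w_n\ne0$, add state $n$ with coupling $w_nG_n$ and its original rates. Put $Z_n:=(1-w_n)G_n$.
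2. **Correct each channel.** For channel $d$, list $\mathcal D$ as $n_1,n_2,\dots$ in nondecreasing order of $\lambda_{d,n}$. Starting from $U_{d,0}=0$, split
$$U_{d,i-1}+Z_{n_i}=V_{d,i}+U_{d,i}\quad\text{at level }\theta/g_{d,n_i}.$$
For each SVD component $G$ of $V_{d,i}$, add two states with couplings $G$ and $-G$. Both have rate $\lambda^*_{d'}$ in each channel $d'$, except that the first has rate $\lambda_{d,n_i}$ in channel $d$.
3. **Correct all channels together.** Split $\sum_{n\in\mathcal D}Z_n=V_*+U_*$ at level $\theta/\|\delta\|_2$. Add each SVD component of $V_*$ as a state with rates $(\lambda_d^*)_d$.

Although Mamba shares its couplings across channels, each pair in step 2 changes only the kernel of channel $d$. Appendix A.2 gives a parameter-only acceptance test that a draw passes with probability at least $1/4$. We redraw until it passes.

### 4.4 Unbounded Horizons

The horizon can be replaced by the longest memory of the layer, $\mu:=1+\max_{d,n}(\delta_d\lambda_{d,n})^{-1}$.

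**Proposition 1** (All sequence lengths). *Theorem 1 holds for $L=\infty$, with $g_{d,n}=\delta_d+1/\lambda_{d,n}$, $\gamma_{d,n}=2g_{d,n}$, and*

$$\rho_N(r)=\min\Big\{1,\ 50\sqrt{\frac{\ell(\mu)}r},\ 50\,\frac{\sqrt\kappa\,\ell(\mu)}r\Big\},\qquad\rho_R(r)=\min\Big\{1,\sqrt{\frac{4\kappa\,\ell(\mu)}{r+1}}\Big\}.$$

The proof is in Appendix A.5.

## 5 Lower Bounds

A *competitor* is any system of the form of equation 1 on the same $D$ channels. All of its parameters may be chosen freely.

**Theorem 2** (Optimality of both factors). *There is an absolute constant $c_0>0$ such that the following hold for all $r\ge1$, $2\le L<\infty$ and $\kappa\in[4,\infty]$.*

*(a) There is a layer, with reference steps and $M^0=M_\Delta$, such that every competitor with at most $2r$ states and any step-size rank satisfies*
$$\|y_t-\widehat y_t\|_2\ge c_0\,\rho_N(r)\,\bar\epsilon_N(\emptyset)>0$$
*on some $(\kappa,1)$-admissible input with $X_t\le1$.*

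*(b) There is a layer with $N=1$, with reference steps and a matrix $M^0$ of rank at most $r$, such that every competitor with state order and step-size rank at most $2r$ satisfies*
$$\|y_t-\widehat y_t\|_2\ge c_0\,\rho_R(r)\,\bar\epsilon_R(M^0)>0$$
*on some $(\kappa,1)$-admissible input with $X_t\le1$.*

The rank term of equation 6 vanishes in (a), and the state term vanishes in (b) with $\mathcal S=\{1\}$. Hence neither factor can be lowered by more than a constant, even with calibration or retraining. The hard layers have width $O(r)$. Appendix A.6 proves the theorem and shows that the factors of Proposition 1 are optimal too.

## 6 Conclusion

We determined the optimal rates at which the two residuals of joint reduction can be shrunk, and attained them from the parameters alone. Selectivity changes the exponent. Up to logarithms, the state factor is $r^{-1}$ for a bounded step-size ratio and $r^{-1/2}$ for unrestricted steps on long inputs.

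As with equation 3, the guarantee concerns one layer. Optimality is in the worst case over layers, and a particular layer may be easier to reduce. The constant 50 is not optimized, and $\rho_N(r)=1$ at the small state orders common in Mamba-1 checkpoints. We report no experiments, so the practical value of the construction at those sizes remains open.

# A Theoretical Details

### A.1 Summation over Time and Channels

Suppose the steps of channel $d$ lie in $[\delta_d/\kappa,\zeta\delta_d]$. We drop the index $d$ when it is fixed. Define $\alpha_j:=\min\{1,\Delta_{t-j}/\delta\}$ and $u_j:=\sum_{i<j}\alpha_i$. Then

$$\Delta_{t-j}\le\zeta\delta\alpha_j,\qquad s_j\ge\delta u_j,\qquad j/\kappa\le u_j\le L-1.\tag{7}$$

The next lemma extends inequality 15 of Anonymous (2026), which treats exponential $F$.

**Lemma 1.** *If $F\ge0$ is nonincreasing and $i\le t-1$, then $\sum_{j\le i}\alpha_jF(u_j)\le F(0)+\int_0^{u_i}F$.*

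*Proof.* Since $\alpha_j\le1$, for $j<i$ we have
$$\alpha_jF(u_j)\le\alpha_jF(u_{j+1})+F(u_j)-F(u_{j+1})\le\int_{u_j}^{u_{j+1}}F+F(u_j)-F(u_{j+1}).$$
Sum these inequalities and add $\alpha_iF(u_i)\le F(u_i)$. □

The channels share the norm of each token. For $\omega_{j,d}\ge0$ and $c_j>0$, Cauchy–Schwarz in $j$ followed by summation in $d$ gives

$$\sum_d\Big(\sum_j\omega_{j,d}|x_{t-j,d}|\Big)^2\le X_t^2\Big(\sum_jc_j\Big)\max_d\sum_j\frac{\omega_{j,d}^2}{c_j}.\tag{8}$$

Our usual choice of weights is

$$c_j=\frac1{1+j/\kappa},\qquad\text{for which}\qquad\sum_{j<L}c_j\le\kappa_L\,\ell(L/\kappa).\tag{9}$$

Indeed, the sum is at most $L$, and for $\kappa\le L$ it is at most $1+\kappa\log(1+L/\kappa)$.

We also use $\chi(v):=(1+v)e^{-v}$. On $[0,\infty)$ this function decreases from 1 and has integral 2.

### A.2 Approximation of the Kernels

Let $E_d:=\mathcal K_d-\widehat{\mathcal K}_d$ be the kernel error after steps 1–3. For a function attached to channel $d$, write

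$$\|f\|_*^2:=\delta_d^2f(0)^2+\int_0^{(L-1)\delta_d}(\delta_d+s)f(s)^2\,ds.$$

**Lemma 2.** *Let $L\le\infty$. For every draw, every $d$ and every $s\ge0$,*

$$\|E_d(s)\|\le\theta\Big[\frac1{L\delta_d}+\frac{2\chi(s/(\mu\delta_d))}{\delta_d+s}\Big]\qquad\text{and}\qquad\|E_d(s)\|\le f_d(s),\tag{10}$$

*where $f_d$ is an explicit nonnegative combination of decaying exponentials with rates at least $1/(\mu\delta_d)$. With probability at least $1/4$, at most $r$ states are added and*

$$\sum_d\|f_d\|_*^2\le160\,T^2/r.\tag{11}$$

The last two conditions form the acceptance test. The integrals in equation 11 have closed forms.

*Proof.* The $Z_n$ are independent and centered, and $v_n:=\mathbb E\|Z_n\|_F^2=(1/p_n-1)q_n^2\le\theta q_n^2/\bar\eta_n$. Hence

$$\sum_d\sum_{n\in\mathcal D}g_{d,n}^2v_n\le\theta T.\tag{12}$$

Fix $d$, and index $\lambda,g,Z,v$ by the position $i=1,\dots,m$ in its ordering, where $m=|\mathcal D|$. Put $\lambda_{m+1}:=\lambda^*_d$ and $U_{m+1}:=U_*$. Define the nonnegative functions
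$$\pi_i(s):=e^{-\lambda_is}-e^{-\lambda_{i+1}s}\quad(i\le m),\qquad\pi_{m+1}(s):=e^{-\lambda_{m+1}s}.$$
Their sum is at most 1. The construction, the identity $Z_i-V_i=U_i-U_{i-1}$, and summation by parts give

$$E_d(s)=\sum_{i\le m}(Z_i-V_i)\big(e^{-\lambda_is}-e^{-\lambda^*_ds}\big)+U_*e^{-\lambda_d^*s}=\sum_{i\le m+1}U_i\,\pi_i(s).\tag{13}$$

**Pointwise bound.** Let $\lambda_0:=1/(\mu\delta)$, so that $\lambda_0\le\lambda_1$. For $i\le m$ and $\lambda\ge\lambda_i$,
$$\|U_i\|\le\frac\theta{g_i}\le\theta\Big[\frac1{L\delta}+\frac\lambda{1+\delta\lambda}\Big].$$
Also $\pi_i(s)=\int_{\lambda_i}^{\lambda_{i+1}}se^{-\lambda s}d\lambda$. The first $m$ terms on the right of equation 13 vanish at $s=0$. For $s>0$ their total norm is at most
$$\frac\theta{L\delta}+\theta\int_{\lambda_0}^\infty\frac{\lambda\,se^{-\lambda s}}{1+\delta\lambda}\,d\lambda\le\frac\theta{L\delta}+\theta e^{-\lambda_0s}\frac{\lambda_0+1/s}{1+\delta(\lambda_0+1/s)}\le\frac\theta{L\delta}+\frac{\theta\chi(\lambda_0s)}{\delta+s}.$$
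The first inequality is Jensen's, for the concave function $\lambda/(1+\delta\lambda)$ and a shifted exponential law of mean $\lambda_0+1/s$. The last term of equation 13 has norm at most
$$\frac\theta\delta e^{-s/\delta}=\frac{\theta\chi(s/\delta)}{\delta+s}\le\frac{\theta\chi(\lambda_0s)}{\delta+s}.$$
This proves the first bound in equation 10.

**Number of states.** Each split is orthogonal in the Frobenius inner product, and $Z_i$ is independent of $U_{i-1}$. Thus, for $i\le m$,
$$\mathbb E\|V_i\|_F^2=v_i+\mathbb E\|U_{i-1}\|_F^2-\mathbb E\|U_i\|_F^2.\tag{14}$$
Multiply by $g_i^2$, which is nonincreasing in $i$, and sum. This gives $\sum_ig_i^2\,\mathbb E\|V_i\|_F^2\le\sum_ig_i^2v_i$.

Since $\theta^2\operatorname{rank}V_i\le g_i^2\|V_i\|_F^2$, equation 12 shows that step 2 adds at most $2T/\theta$ states in expectation, over all channels together. Step 1 adds at most $T/\theta$ in expectation. Step 3 adds at most $\theta^{-2}\|\delta\|_2^2\sum_nv_n\le T/\theta$, because $\delta_d\le g_{d,n}$. The expected total is at most $4T/\theta=r/2$. By Markov's inequality, the total exceeds $r$ with probability at most $1/2$.

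**Mean-square bound.** For $i\le m$ define $Y_i\ge0$ by
$$Y_i^2:=\|U_i\|_F^2+\sum_{i'\le i}\|V_{i'}\|_F^2=\|U_{i-1}+Z_i\|_F^2+\sum_{i'<i}\|V_{i'}\|_F^2.$$
Given $Z_1,\dots,Z_{i-1}$, the variable $Y_i$ is a convex function of $Z_i$ and equals $Y_{i-1}$ at $Z_i=0$. So $Y$ is a nonnegative submartingale. By equation 14, $\mathbb EY_i^2=\Sigma_i:=\sum_{i'\le i}v_{i'}$. Doob's inequality for nonnegative submartingales (Durrett, 2019, Section 4.4) states that $\mathbb E\max_{i'\le i}Y_{i'}^2\le4\,\mathbb EY_i^2$.

Put $\bar U_i:=\max_{i'\le i}\|U_{i'}\|_F$ and $\Sigma_{m+1}:=\Sigma_m$. Since $\mathbb E\|U_*\|_F^2\le\Sigma_m$, we have $\mathbb E\bar U_i^2\le5\Sigma_i$ for all $i\le m+1$. Define
$$f_d(s):=\sum_{i\le m+1}\bar U_i\pi_i(s)=\sum_{i\le m+1}(\bar U_i-\bar U_{i-1})e^{-\lambda_is}.$$
This function has the stated form, and it dominates $\|E_d\|$ by equation 13. By Cauchy–Schwarz,
$$\mathbb Ef_d(s)^2\le5\sum_{i\le m+1}\Sigma_i\pi_i(s)=5\sum_{i\le m}v_ie^{-\lambda_is}.$$
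Moreover,
$$\delta^2+\int_0^{(L-1)\delta}(\delta+s)e^{-\lambda_is}ds\le\min\Big\{\frac{L^2+1}2\delta^2,\ \delta^2+\frac\delta{\lambda_i}+\frac1{\lambda_i^2}\Big\}\le g_i^2.$$
Equation 12 now gives $\mathbb E\sum_d\|f_d\|_*^2\le5\theta T=40T^2/r$. So equation 11 fails with probability at most $1/4$, and a union bound finishes the proof. □

We will use one consequence of Cauchy–Schwarz. For $0\le S\le L-1$,

$$\delta_df_d(0)+\int_0^{S\delta_d}f_d\le\sqrt{\ell(S)}\,\|f_d\|_*.\tag{15}$$

### A.3 Proof of Theorem 1

*Proof.* Write $X=X_t$. Let $\widetilde y_t$ be the output of the model with all original states and the map $\widehat M_\Delta$. We bound $y_t-\widetilde y_t$ and $\widetilde y_t-\widehat y_t$ separately.

Each row of $\widehat M_\Delta$ comes from $M_\Delta$ or $M^0$, and $\phi$ is monotone. Hence equation 7 applies to every map on the segment from $M_\Delta$ to $\widehat M_\Delta$.

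**Rank term.** Parameterize that segment by $[0,1]$, let $\partial$ denote the derivative along it, and put $\varepsilon_d:=\|m_d-\widehat m_d\|_2$. Since $\phi'=1-e^{-\phi}\le\min\{1,\phi\}$,
$$\big|\partial(\Delta_{t-j}e^{-\lambda s_j})\big|\le X\varepsilon_de^{-\lambda s_j}\big(\min\{1,\Delta_{t-j}\}+\Delta_{t-j}\lambda\min\{j,s_j\}\big)\le\zeta X\varepsilon_d\,\omega_{j,d,n},$$
where $\lambda=\lambda_{d,n}$ and
$$\omega_{j,d,n}:=\min\{\delta\alpha_j\chi(\lambda\delta u_j),\ 1+j\delta\lambda\}.$$

We treat the two entries of this minimum in turn. We have $\delta\big(1+\int_0^{L-1}\chi(\lambda\delta u)\,du\big)\le2g_{d,n}$. By Lemma 1, the first entries therefore sum over $j$ to at most $2g_{d,n}$. By monotonicity of $\chi$, each is also at most $2g_{d,n}/(1+u_j)$. The second entries, taken over $j<L$, sum to $L+\binom L2\delta\lambda$, and each is at most $2/L$ times this sum.

The weights in equation 9 satisfy $c_j\ge1/(1+u_j)\ge1/L$. So $\omega_{j,d}:=\sum_nq_n\omega_{j,d,n}$ obeys

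$$\sum_j\omega_{j,d}\le\gamma_d,\qquad\omega_{j,d}\le2\gamma_dc_j.\tag{16}$$

By equation 2, $|\partial y_{t,d}|\le\zeta X^3\varepsilon_d\sum_j\omega_{j,d}|x_{t-j,d}|$. The first inequality in equation 16 gives $\|\partial y_t\|_2\le\zeta X^4\bar\epsilon_R(M^0)$. Equations 8 and 16 together give
$$\|\partial y_t\|_2^2\le2\zeta^2X^8\Big(\sum_jc_j\Big)\max_d(\gamma_d\varepsilon_d)^2.$$
The $r'$ largest weighted rows were restored, so the maximum is at most $\bar\epsilon_R(M^0)^2/(r'+1)$. Using equation 9 and integrating along the segment,
$$\|y_t-\widetilde y_t\|_2\le\zeta X^4\rho_R(r')\,\bar\epsilon_R(M^0).$$

**State term.** The two remaining models have the same step sizes. By equations 2 and 7,

$$|\widetilde y_{t,d}-\widehat y_{t,d}|\le\zeta X^2\sum_j\delta\alpha_j\|E_d(s_j)\|\,|x_{t-j,d}|.\tag{17}$$

If the construction stopped before step 1, then $\|E_d(s)\|\le\sum_{n\notin\mathcal S}q_ne^{-\lambda_{d,n}s}$. Lemma 1 bounds equation 17 by $\zeta X^3\sum_{n\notin\mathcal S}q_ng_{d,n}$. The Euclidean norm over $d$ is then at most $\zeta X^3T$, as required.

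Otherwise, take an accepted draw. Equations 7 and 10 give

$$\delta\|E_d(s_j)\|\le\frac{3\theta}{1+u_j}.\tag{18}$$

For the last entry of $\rho_N$, apply equation 8 with $\omega_{j,d}=\alpha_j/(1+u_j)$ and the weights of equation 9. With $A:=1+L/\kappa$, Lemma 1 gives
$$\sum_j\frac{\omega_{j,d}^2}{c_j}\le\sum_j\alpha_j\frac{\min\{1+u_j,A\}}{(1+u_j)^2}\le2+\log A\le2\ell(L/\kappa).$$
Therefore
$$\|\widetilde y_t-\widehat y_t\|_2\le24\sqrt2\,\zeta X^3T\,\frac{\sqrt{\kappa_L}\,\ell(L/\kappa)}r.$$

For the middle entry, put $S:=L/r$ and divide the sum in equation 17 according to whether $u_j\le S$. For these terms use $\|E_d(s_j)\|\le f_d(\delta u_j)$. By Lemma 1 and equation 15, they contribute at most $\zeta X^3\sqrt{\ell(S)}\|f_d\|_*$ in channel $d$. By equation 11, their Euclidean norm over $d$ is at most $\sqrt{160}\,\zeta X^3T\sqrt{\ell(S)/r}$.

For the terms with $u_j>S$, Lemma 1 gives
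$$\sum_{j:\,u_j>S}\frac{\alpha_j^2}{(1+u_j)^2}\le\sum_j\frac{\alpha_j}{(1+\max\{S,u_j\})^2}\le\frac2{1+S}\le\frac{2r}L.$$
By equation 18, and equation 8 with $c_j=1$, their norm is at most $3\theta\zeta X^3\sqrt{2r}=24\sqrt2\,\zeta X^3T/\sqrt r$.

Since $\sqrt{160}+24\sqrt2<50$, we obtain $\|\widetilde y_t-\widehat y_t\|_2\le\zeta X^3\rho_N(r)T$. Adding the rank term proves equation 6. Each draw uses at most $DN+1$ SVDs, and the expected number of draws is at most four. □

### A.4 Proof of Corollary 1

*Proof.* A truncated SVD has the form $M_\Delta P$ for an orthogonal projector $P$, so $\|m_d^0\|_2\le\|m_d\|_2$. As $\phi$ is 1-Lipschitz, every input is admissible with $\zeta=\max\{1,X_t\}$. Both $\zeta X_t^3$ and $\zeta X_t^4$ are at most $K_t(x)$.

From $\|\delta\|_2\le\bar b$ we get $\gamma_d\le\Phi_R$ and
$$\bar\eta_n\le q_n(\bar b+\beta_n)\le\Phi_N(1+\beta_n/\tau)q_n.$$
Thus $\bar\epsilon_R\le\Phi_R\epsilon_R$ and $\bar\epsilon_N\le\Phi_N\epsilon_N$. Finally, $(\sum_d\gamma_d^2)^{1/2}\le2\sum_n\bar\eta_n$ and $\|m_d-m_d^0\|_2\le\|M_\Delta-M^0\|$, which gives the last claim. □

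### A.5 Proof of Proposition 1

*Proof.* The bounds with factor 1 in Appendix A.3 hold unchanged. Let $F(u):=e^{-u/(2\mu)}/(1+u)$. Splitting the integral at $\mu\ge1$ gives
$$I:=1+\int_0^\infty F\le\ell(\mu)+2e^{-1/2}\le2\ell(\mu).$$
For finite $\kappa$, use the weights $c_j:=F(j/\kappa)$. They satisfy $c_j\ge F(u_j)$ and $\sum_jc_j\le\kappa I$.

For the rank term, let $v=\lambda_{d,n}\delta u_j$, so that $v\ge u_j/\mu$. Then
$$\delta(1+u_j)\chi(v)\le g_{d,n}(1+v)^2e^{-v}\le4g_{d,n}e^{-v/2}.$$
So equation 16 holds with the new weights, and the earlier argument gives the stated $\rho_R$.

For the state term, equation 10 and $\chi(v)\le\frac54e^{-v/2}$ give $\delta\|E_d(s_j)\|\le\frac52\theta F(u_j)$. Equations 8 and 17 and Lemma 1 then bound the error by
$$\tfrac52\theta\zeta X^3\sqrt\kappa\,I\le40\,\zeta X^3T\sqrt\kappa\,\ell(\mu)/r.$$
Also $f_d(s+\mu\delta)\le f_d(s)/e$, so $\int_0^\infty f_d\le2\int_0^{\mu\delta}f_d$. For every $\kappa$, Lemma 1 and equations 11 and 15 now bound the error by $2\sqrt{160}\,\zeta X^3T\sqrt{\ell(\mu)/r}$. □

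### A.6 Proof of Theorem 2

*Proof.* The symbol $\gtrsim$ hides an absolute constant. Let $k$ be a power of two and $J\ge1$ an integer with

$$4k\le\kappa,\qquad k2^J\le L,\qquad kJ\le r.\tag{19}$$

We build layers with $k$ gates and $J$ time scales. Their ratios of error to residual will be

$$\gtrsim\sqrt k\,J/r\ \text{ in (a)},\qquad\gtrsim\sqrt{kJ/r}\ \text{ in (b)}.\tag{20}$$

We then choose $k$ and $J$.

**A sign argument.** Consider inputs indexed by signs $\xi_d$, one for each channel in some set. Suppose that flipping $\xi_d$ never changes $\widehat y_{t,d}$ and always changes $y_{t,d}$ by at least $2z_d$. Averaging over all signs shows that some input satisfies

$$\|y_t-\widehat y_t\|_2^2\ge\sum_dz_d^2.\tag{21}$$

**Common schedule.** Put $n_b:=\lceil2^{14}r/(kJ)\rceil$ and $n_0:=kJn_b$, so that $2^{14}r\le n_0\le2^{15}r$. Indices range over $1\le a,i\le k$, $0\le j<J$ and $1\le b\le n_b$.

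The coordinates of $\mathbb R^D$ form four disjoint groups: $k$ gate coordinates, $n_0$ memory coordinates, value coordinates, and query coordinates. Their basis vectors are $e^{\rm g},e^{\rm m},e^{\rm v},e^{\rm q}$. All skip coefficients are zero.

Each value channel is assigned a gate $a$. Its bias and its weight on gate coordinate $a$ are chosen so that its step is $\bar\Delta/k$ when that coordinate is $0$, and $\bar\Delta$ when it is $1/2$. Its reference step is $2\bar\Delta$. The number $\bar\Delta>0$ is specified below. Every other channel has $m_d=0$, constant step $\delta_d=\bar\Delta/\sqrt D$, and rates $1/\delta_d$.

The input has $2^J$ rounds of $k$ tokens. Rounds are numbered $p=0,1,\dots$ backward from the end. Round 0 consists of $k-1$ zero tokens followed by a query token. In each round $p\ge1$, token $a$ has gate part $\frac12e^{\rm g}_a$. In a channel with gate $a$, the time elapsed after this token is
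$$s_{p,a}=\bar\Delta\Big[1+(p-1)\frac{2k-1}k+\frac{k-a}k\Big]\in[p\bar\Delta,2p\bar\Delta].$$
*Window $j$* consists of the rounds $2^j\le p<2^{j+1}$. With $\nu_j:=2^{-j-2}/\bar\Delta$, we have $\nu_js_{p,a}\in[1/4,1]$ throughout window $j$.

**Part (a).** Use $k$ value channels, one per gate, and $n_b$ query coordinates. Set $\bar\Delta=k\log2$. The value channels then have zero bias. Since $\phi(2z)\le2\phi(z)$, no token in the unit ball produces a step above the reference step.

Let $H$ be a $k\times k$ Hadamard matrix. For each $(i,j,b)$, take two states with couplings $\pm2^{-j}e^{\rm q}_b(e^{\rm m}_{i,j,b})^\top$. In value channel $a$, the state whose sign equals $H_{ai}$ has rate $\nu_j$, and the other has rate $2\nu_j$.

Their gains are at most $6\cdot2^j\bar\Delta$ in value channels and $2\bar\Delta/\sqrt D$ elsewhere. Each score is thus at most $7\sqrt k\,\bar\Delta$, and

$$0<\bar\epsilon_N(\emptyset)\le14\sqrt k\,\bar\Delta\,n_0.\tag{22}$$

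The vectors $o_{a,j,b}:=k^{-1/2}\sum_iH_{ai}e^{\rm m}_{i,j,b}$ are orthonormal. With $\psi(u):=e^{-u}-e^{-2u}$, the kernel of value channel $a$ is
$$\mathcal K_a(s)=\sqrt k\sum_{j,b}2^{-j}\psi(\nu_js)\,e_b^{\rm q}\,o_{a,j,b}^\top.$$
Define
$$v_{a,j,b}:=\sum_{j'}\Theta^a_{j'j}\,o_{a,j',b},\qquad\Theta^a_{j'j}:=2^{-j'}\sum_{p\text{ in window }j}\psi(\nu_{j'}s_{p,a}).$$

Since $\psi\ge1/6$ on $[1/4,1]$, we have $\|v_{a,j,b}\|_2\ge\Theta^a_{jj}\ge1/6$. Moreover, $0\le\Theta^a_{j'j}\le2^le^{-2^l/4}$ with $l=j-j'$, and
$$\sum_{l\in\mathbb Z}2^le^{-2^l/4}\le2\int_0^\infty e^{-u/4}du=8.$$
All row and column sums of $\Theta^a$ are therefore at most 8. Hence the matrix with columns $v_{a,j,b}$ has spectral norm at most 8.

Fix a competitor. Within the memory space, let $P_a$ be the orthogonal projector onto the vectors annihilated by $\widehat W_B$ and by the competitor's step-size row for value channel $a$. Then $I-P_a=Q+Q_a$ with mutually orthogonal projectors $Q$ and $Q_a$. Here $Q$ does not depend on $a$, $\operatorname{rank}Q\le2r$, and $\operatorname{rank}Q_a\le1$. Using $k\le r$,
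$$\sum_{a,j,b}\|P_av_{a,j,b}\|_2^2\ge\frac{n_0}{36}-64(2r+k)\ge\frac{n_0}{72}.$$
Each of these norms is at most 8, so some $b$ satisfies $\sum_{a,j}\|P_av_{a,j,b}\|_2\ge kJ/576$.

Fix this $b$ and use the query $e^{\rm q}_b$. In window $j$, let token $a$ be
$$\frac12\Big(e_a^{\rm g}+e_a^{\rm v}+\xi_a\frac{P_av_{a,j,b}}{\|P_av_{a,j,b}\|_2}\Big),$$
reading $0/0$ as $0$. This input has $X_t\le1$ and is $(\kappa,1)$-admissible. By equation 2,
$$y_{t,a}=\xi_a\frac{\bar\Delta\sqrt k}4\sum_j\|P_av_{a,j,b}\|_2.$$

Flipping $\xi_a$ leaves unchanged the competitor's vectors $\widehat W_Bx$, its steps in channel $a$, the value coordinates, and the query. So it leaves $\widehat y_{t,a}$ unchanged. Equation 21 and Cauchy–Schwarz give an error of at least $\bar\Delta kJ/2304$. Together with equation 22, this proves the first estimate in equation 20.

**Part (b).** Set $\bar\Delta=1$. Use one query coordinate and $n_0$ value channels $d=(a,j,b)$, where channel $d$ has gate $a$. The single state has coupling $e^{\rm q}(e^{\rm q})^\top$ and rate $\nu_j$ in channel $d$.

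Let $M^0$ be the gating map of the common schedule, so $\operatorname{rank}M^0\le k\le r$. Obtain $M_\Delta$ by adding $2^{-j}e_d^{\rm m}$ to the row of each value channel $d$. Since $\gamma_d\le12\cdot2^j$,
$$0<\bar\epsilon_R(M^0)\le12\sqrt{n_0}.$$

Fix a competitor. Within the memory space, let $P$ be the orthogonal projector onto $\ker\widehat W_B\cap\ker\widehat M_\Delta$. Then $\operatorname{tr}P\ge n_0-4r\ge n_0/2$. So for some $b$, the $kJ$ channels $d=(a,j,b)$ satisfy $\sum_dP_{dd}\ge kJ/2$, and hence $\sum_dP_{dd}^2\ge kJ/4$.

Fix this $b$ and use the query $e^{\rm q}$. In window $j$, let token $a$ be
$$\tfrac12\big(e_a^{\rm g}+e_d^{\rm v}+e^{\rm q}+\xi_dPe_d^{\rm m}\big),\qquad d=(a,j,b).$$
These tokens have norm at most 1. Their memory parts move each argument of $\phi$ by at most $1/2$. Every step is therefore within a factor 2 of its scheduled value, and the input is $(\kappa,1)$-admissible. The competitor's value-channel outputs do not depend on the signs.

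Channel $d$ receives a nonzero input at exactly $2^j$ tokens. These are the only tokens containing $\xi_d$. They share the step
$$\Delta=\phi\big(\phi^{-1}(1)+\xi_d2^{-j-1}P_{dd}\big)\in[1/2,2].$$
With the other signs fixed,
$$y_{t,d}=\frac14\sum_{l=0}^{2^j-1}\Delta\,e^{-\nu_j(l\Delta+t_l)},$$
where the $t_l$ do not depend on $\xi_d$.

For all $\Delta\in[1/2,2]$ we have $\nu_jl\Delta\le1/2$ and $\nu_j(l\Delta+t_l)\le2$. So the derivative of this sum in $\Delta$ is at least $2^j/(8e^2)$. In the same range $\phi'\ge1-e^{-1/2}>1/3$, so flipping $\xi_d$ changes $\Delta$ by at least $2^{-j}P_{dd}/3$.

Equation 21 therefore applies with $z_d=P_{dd}/400$ and gives an error of at least $\sqrt{kJ}/800$. This proves the second estimate in equation 20.

**Choice of $k$ and $J$.** Let $k_0$ be the largest power of two not exceeding $\min\{\kappa/4,L/2\}$. Then $\kappa_L/8\le k_0\le\kappa$. For $k\le k_0$, put $J(k):=\lfloor\log_2(L/k)\rfloor$, so that $J(k)\ge\ell(L/k)/4$. There are three cases, and in each the chosen pair satisfies equation 19.

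- If $k_0J(k_0)\le r$, take $(k_0,J(k_0))$. The two ratios in equation 20 are $\gtrsim\sqrt{\kappa_L}\,\ell(L/\kappa)/r$ and $\gtrsim\sqrt{\kappa_L\ell(L/\kappa)/r}$.
- If $J(1)>r$, take $(1,r)$. Both ratios are $\gtrsim1$.
- Otherwise, some power of two $k<k_0$ has $kJ(k)\le r<2kJ(2k)\le2kJ(k)$. Take $(k,J(k))$. The second ratio is $\gtrsim1$. The first is $\gtrsim\sqrt{J(k)/r}\gtrsim\sqrt{\ell(L/r)/r}$, because $k\le r$.

In every case the ratios are $\gtrsim\rho_N(r)$ and $\gtrsim\rho_R(r)$, which proves the theorem. □

**Unbounded horizons.** Both layers have $\mu\le1+2^J$, and the estimates of their residuals remain valid at $L=\infty$. Given $\bar\mu\ge3$ and $\kappa\ge4$, take $J=\min\{r,\lfloor\log_2(\bar\mu-1)\rfloor\}$. Let $k$ be the largest power of two not exceeding $\min\{\kappa/4,r/J\}$. Equation 20 then matches both factors of Proposition 1, evaluated at $\bar\mu$, on the class of layers with $\mu\le\bar\mu$.
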